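# Efficiency Limits of Matching Estimators with a Variable Number of Equally Weighted Matches

Claude

*Autonomous unpublished manuscript*

## Abstract

Rematching improves nearest neighbour matching by letting the number of matches vary across units. In this article, we determine how much any rule of this kind can gain. We study the average treatment effect on the treated under Lipschitz and overlap conditions. We allow every rule that selects matches without using outcomes, weights them equally within each matched set, and has vanishing average matching distance. If the propensity score is below one half and each control is used at most $m$ times, the best worst-case relative excess over the semiparametric variance bound is exactly $1/8,\ 1/120,\ 1/6888,\ldots$ for $m=1,2,3,\ldots$. These constants come from Sylvester's sequence, and an explicit estimator attains them. If controls are used only boundedly often on average, full efficiency is impossible unless the propensity score is a rational constant. When the treatment odds have a bounded density, $\log_2\log(1/\varepsilon)+O(1)$ uses per control are necessary and sufficient for an excess of $\varepsilon$, whereas rematching needs at least a constant times $1/\varepsilon$.

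**Keywords:** Average treatment effects, Egyptian fractions, matching, semiparametric efficiency.

## 1 Introduction

Matching estimators compare each treated unit with the plain average of a few similar controls, and this simplicity costs precision. Abadie and Imbens (2006) showed that nearest neighbour matching with a fixed number $M_0$ of matches does not attain the efficiency bound of Hahn (1998). For a scalar covariate the excess variance is proportional to $1/M_0$, and Chen and Han (2026) found the limiting variance in every dimension. Efficiency is recovered when $M_0\to\infty$ (Lin et al., 2023). Another approach lets the matched sets differ in size (Rosenbaum, 1991; Ming and Rosenbaum, 2000; Hansen, 2004; Pimentel et al., 2015). Recently, Hui and Chan (2026) combined variable sizes with reuse of controls, by attaching each control left out of nearest neighbour matching to its closest treated unit. Their Remark 2 leaves the remaining distance to the efficiency bound unquantified. This raises the question of how close any choice of matched sets can come, given the number of matches it uses.

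This article answers that question for the effect on the treated, under the regularity conditions in Section S1, for outcome-free rules with equally weighted matches and vanishing average matching distance. The weight of a control used $m$ times is a sum of $m$ unit fractions, while efficiency requires the weight to be close to the treatment odds. For propensity scores below one half, we find the exact worst-case loss for every $m$ and construct an estimator that attains it. For populations whose odds have a bounded density, we show that the least possible loss is positive but doubly exponentially small in the average number of matches. The loss of rematching, in contrast, is at least of order $1/M_0$ for large $M_0$, in every dimension.

Wang and Zubizarreta (2019) noted that integrality restricts matching weights. Kallus (2020) and Armstrong and Kolesár (2021) optimized over weights that are free of this restriction. Our arithmetic tools start from the greedy expansion of Fibonacci and Sylvester (Sylvester, 1880), a theorem of Curtiss (1922), and a covering argument of Chen et al. (2025). To our knowledge, these have not previously been connected with the efficiency of matching.

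## 2 Background and setup

We observe independent copies $(Y_i,D_i,X_i)$, $i=1,\ldots,N$, of an outcome $Y=Y(D)$, a binary treatment $D$, and a covariate $X\in[0,1]^k$. There are $N_1$ treated units and $N_0$ controls. The estimand is $\tau^t=E\{Y(1)-Y(0)\mid D=1\}$. Write
$$
p=\mathrm{pr}(D=1),\qquad e(x)=\mathrm{pr}(D=1\mid X=x),\qquad \rho(x)=\frac{e(x)}{1-e(x)} .
$$
Let $\mu(d,x)$ and $\sigma^2(d,x)$ be the mean and variance of $Y$ given $D=d$ and $X=x$. In sums over units, $i$ runs over treated units and $j$ over controls.

A *matching rule* gives each treated unit $i$ a non-empty set $\mathcal J(i)$ of $M(i)$ controls. It may use all covariates and treatments, independent randomization, and knowledge of the population, but not the outcomes. Its estimator is
$$
\hat\tau^t=\frac1{N_1}\sum_i\Big\{Y_i-\frac1{M(i)}\sum_{j\in\mathcal J(i)}Y_j\Big\}.
$$
The number of uses and the weight of control $j$ are
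$$
H(j)=\sum_i 1\{j\in\mathcal J(i)\},\qquad W(j)=\sum_i\frac{1\{j\in\mathcal J(i)\}}{M(i)} .
$$
The rule has *cap* $m$ if $\max_jH(j)\le m$ with probability tending to one. It has *budget* $b$ if $\bar H=N_0^{-1}\sum_jH(j)\le b$ with probability tending to one. Since $N_0\bar H=\sum_iM(i)$, a budget restricts only the total number of matched pairs. The rule is *local* if its average matching distance
$$
U_N=\frac1{N_1}\sum_i\frac1{M(i)}\sum_{j\in\mathcal J(i)}\|X_i-X_j\|
$$
tends to zero in probability.

Simple matching takes $\mathcal J(i)$ to be the $M_0$ nearest controls. The rematching rule of Hui and Chan (2026) then adds every unused control to the set of its nearest treated unit. In their notation, $W(j)=K(j)/M_0$.

Let $\mathcal E_1=\{0,1,1/2,1/3,\ldots\}$. Let $\mathcal E_m$ be the set of sums of $m$ elements of $\mathcal E_1$, with repetition allowed, and put $\mathcal E_0=\{0\}$. Each $\mathcal E_m$ is a compact set of rational numbers. For every rule,
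$$
H(j)\le m\quad\text{implies}\quad W(j)\in\mathcal E_m. \tag{2.1}
$$
Finally, define
$$
a_0=1,\qquad a_m=a_{m-1}(a_{m-1}+1),\qquad \beta_m=\frac1{4a_m(a_m-1)}\qquad(m\ge1).
$$
The numbers $a_m+1=2,3,7,43,\ldots$ form Sylvester's sequence.

## 3 Layered matching estimators

### 3.1 A matching procedure in layers

Suppose that five treated units and six controls have nearly the same covariates. Ideally, every control would have weight $5/6$. With a common number of matches, this requires all 30 pairs. Instead, split the controls into three pairs for three of the treated units. Then split the same controls into two triples for the other two. Every control now has weight $1/2+1/3=5/6$, and only 12 pairs are used.

We call each such partition of the controls a layer. Each layer except the last supplies, up to rounding, the largest unit fraction not exceeding the weight still required. The last layer serves the remaining treated units, using two consecutive set sizes. With one layer, this resembles variable-ratio matching with set sizes determined by the inverse odds (Pimentel et al., 2015). The gain comes from the later layers, each of which roughly squares the error.

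### 3.2 Main proposal

**Algorithm 1** (Layered matching with $m$ layers).

*Step 1 (Localizing step).* Divide $[0,1]^k$ into cubes of side $h=1/\lceil(N/\log^2N)^{1/k}\rceil$. Let $n_1$ and $n_0$ be the group sizes in a cube. If $1\le n_1\le mn_0$ fails in some cube, use simple matching with $M_0=1$ and stop. Otherwise, apply Steps 2–5 in each cube.

*Step 2 (Ordering step).* Rank the controls by the time at which a Hilbert curve filling the cube first visits them. For $k=1$, use increasing order.

*Step 3 (Sizing step).* Put $u_1=n_1$. For $s=1,\ldots,m-1$, put
$$
q_s=\lceil n_0/u_s\rceil,\qquad g_s=\lceil n_0/q_s\rceil,\qquad u_{s+1}=u_s-g_s,
$$
with $g_s=0$ if $u_s=0$. Put $g_m=u_m$.

*Step 4 (Layering step).* For each $s$ with $g_s>0$, cut the controls into $g_s$ blocks. The $\ell$th block contains the ranks $\lfloor(\ell-1)n_0/g_s\rfloor+1,\ldots,\lfloor\ell n_0/g_s\rfloor$.

*Step 5 (Assignment step).* Assign the blocks one-to-one to the treated units so as to minimize the cube's contribution to $U_N$. The block assigned to unit $i$ is $\mathcal J(i)$.

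**Proposition 1.** *If $1\le n_1\le mn_0$, then Steps 3 and 4 produce exactly $n_1$ non-empty blocks, and each control lies in at most $m$ of them.*

The algorithm requires no model for the propensity score, and Step 5 is an ordinary assignment problem. We denote the resulting estimator by $\hat\tau^t_m$.

## 4 Asymptotic properties

### 4.1 Decomposition and bias analysis

Assumptions S1–S3 in the supplement hold throughout. Limits in $N$ are taken with the population, $m$, $b$ and $M_0$ fixed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the population.

Following Abadie and Imbens (2006), write
$$
\hat\tau^t-\tau^t=\{\bar\tau^t(X)-\tau^t\}+R^t+B^t .
$$
Here $\bar\tau^t(X)$ is the average of $\mu(1,X_i)-\mu(0,X_i)$ over the treated units. With residuals $\epsilon=Y-\mu(D,X)$, the other terms are
$$
R^t=\frac1{N_1}\Big\{\sum_i\epsilon_i-\sum_jW(j)\epsilon_j\Big\},\qquad
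B^t=\frac1{N_1}\Big\{\sum_i\mu(0,X_i)-\sum_jW(j)\mu(0,X_j)\Big\}.
$$
The conditional bias satisfies $|B^t|\le CU_N$. The variance used by Abadie and Imbens (2006) and Hui and Chan (2026) to normalize $N_1^{1/2}(\hat\tau^t-B^t-\tau^t)$ is
$$
V_N=V^{\tau(X),t}+\frac1{N_1}\sum_i\sigma^2(1,X_i)+\frac1{N_1}\sum_jW(j)^2\sigma^2(0,X_j),
$$
where $V^{\tau(X),t}=\mathrm{var}\{\mu(1,X)-\mu(0,X)\mid D=1\}$. On this scale, Hahn's bound is
$$
V_{\rm eff}=V^{\tau(X),t}+E\{\sigma^2(1,X)+\rho(X)\sigma^2(0,X)\mid D=1\}.
$$
We define the *efficiency loss* of a rule as
$$
\Delta=\inf\big\{\varepsilon\ge0:\ \mathrm{pr}\{V_N\le(1+\varepsilon)V_{\rm eff}\}\to1\big\}.
$$
Let $\Delta_{\rm cap}(m)$ and $\Delta_{\rm avg}(b)$ be the infima of $\Delta$ over local rules with cap $m$ and with budget $b$, respectively. An empty infimum is infinite.

The next lemma expresses the familiar link between matching weights and the odds (see Lin et al., 2023).

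**Lemma 1.** *For every local rule,*
$$
V_N=V_{\rm eff}+\frac1{N_1}\sum_j\{W(j)-\rho(X_j)\}^2\sigma^2(0,X_j)+o_p(1).
$$

**Theorem 1** (Conditional bias). *Suppose $m>\max_x\rho(x)$, and let*
$$
\delta_N=\begin{cases}N^{-1}\log N&\text{if }k=1;\\ N^{-1/2}(\log\log N)^{1/2}&\text{if }k=2;\\ N^{-1/k}&\text{if }k\ge3.\end{cases}
$$
*Algorithm 1 has cap $m$. There are events $\Omega_N$ with $\mathrm{pr}(\Omega_N)\to1$ such that $E(U_N1_{\Omega_N})\le C\delta_N$ for large $N$, where $C$ does not depend on $m$. In particular, the rule is local and $B^t=O_p(\delta_N)$.*

Thus layering keeps the usual bias bound $N^{-1/k}$ when $k\ge3$, and exceeds it by a slowly growing factor when $k\le2$.

### 4.2 Limiting variance and asymptotic normality

Define the greedy map by $G(0)=0$ and $G(r)=r-1/\lceil1/r\rceil$ for $r>0$. Put $v_1(0)=0$ and, for integers $q\ge2$,
$$
v_1(r)=\Big(r-\frac1q\Big)\Big(\frac1{q-1}-r\Big)\qquad\Big(\frac1q\le r\le\frac1{q-1}\Big).
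$$
For $m\ge2$, the map $G$ sends $[0,m]$ into $[0,m-1]$, and we define $v_m=v_{m-1}\circ G$ on $[0,m]$.

**Lemma 2.** *The functions $v_m$ have the following properties.*

1. *Each $v_m$ is continuous and vanishes on $\mathcal E_1$.*
2. *If $\kappa\in\{1,\ldots,m\}$ and $0\le r\le\kappa$, then $v_m(r)\le\beta_{m-\kappa+1}r^2$.*
3. *If $r>0$ is rational, then $v_m(r)=0$ for all large $m$.*

**Theorem 2** (Limiting variance). *Suppose $m>\max_x\rho(x)$, and let $\kappa=\lceil\max_x\rho(x)\rceil$. Under Algorithm 1, $V_N$ converges in probability to*
$$
V^{(m)}=V_{\rm eff}+E\Big[\frac{v_m\{\rho(X)\}}{\rho(X)}\,\sigma^2(0,X)\ \Big|\ D=1\Big]\le(1+\beta_{m-\kappa+1})V_{\rm eff},
$$
*and $N_1^{1/2}(\hat\tau^t_m-B^t-\tau^t)\to \mathrm N(0,V^{(m)})$ in distribution.*

For $k=1$, Theorem 1 allows $B^t$ to be dropped. For $k\ge2$, one may subtract the plug-in estimate of $B^t$ based on a regression estimate $\hat\mu$, as in Abadie and Imbens (2011). The error of this correction is at most $U_N$ times the Lipschitz constant of $\hat\mu(0,\cdot)-\mu(0,\cdot)$. The corrected estimator therefore has the same limit whenever that constant is $o_p(N^{-1/2}/\delta_N)$.

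### 4.3 The exact limit under a cap on reuse

No other choice of matched sets improves on the guarantee of Theorem 2 when the propensity score is below one half.

**Theorem 3** (Exact worst-case loss). *Fix $k\ge1$. Let $\mathcal P$ be the class of populations that satisfy Assumptions S1–S3 and have $e(x)<1/2$ for all $x$. For every $m\ge1$,*
$$
\sup_{\mathcal P}\Delta_{\rm cap}(m)=\beta_m=\frac1{4a_m(a_m-1)} .
$$
*Algorithm 1 has loss at most $\beta_m$ throughout $\mathcal P$. The lower bound remains valid if non-local rules are admitted.*

The restriction on $e$ says that controls outnumber treated units everywhere. For $m=1$, the threshold one half is generally needed even for consistency (Sävje, 2022). Table 1 lists the first constants. Allowing a second use of each control lowers the worst-case loss from 12.5% to less than 1%.

**Table 1.** Exact worst-case efficiency loss over $\mathcal P$.

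| Cap $m$ | $a_m$ | Loss $\beta_m$ | Least favourable propensity score |
|---|---|---|---|
| 1 | 2 | 1/8 | 2/5 |
| 2 | 6 | 1/120 | 10/21 |
| 3 | 42 | 1/6888 | 82/165 |
| 4 | 1806 | 1/13039320 | 3610/7221 |

The least favourable propensity score in Table 1 is constant in $x$ and changes with $m$. The next theorem shows that one smooth population already has the same exponent.

**Theorem 4** (Sharp exponent for a fixed population). *Suppose $e(x)\le1/2$ for all $x$. Suppose also that $\rho(X)$ has a density that is bounded away from zero on some interval $(1-y_0,1)$. Then*
$$
\Delta_{\rm cap}(m)=a_m^{-2+o(1)}=\beta_m^{1+o(1)}\qquad(m\to\infty).
$$

An example is a uniform covariate with $e(x)=(1+x_1)/4$.

### 4.4 The limit under an average number of matches

Rematching does not cap reuse. We therefore turn to rules that may spread their matches as unevenly as they like.

**Theorem 5** (Loss under a budget). *Let $\kappa=\lceil\max_x\rho(x)\rceil$.*

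1. *If $e$ is a rational constant, then Algorithm 1 has zero loss for all large $m$. In every other case, $\Delta_{\rm avg}(b)>0$ for every finite $b$.*
2. *If $\rho(X)$ has a density in $L^\nu$ for some $\nu>1$, then for all $b\ge\kappa+1$,*
$$
\exp(-C2^{b})\le\Delta_{\rm avg}(b)\le2^{-2^{b-\kappa}} .
$$

Under the condition in part 2, the budget needed for a loss of at most $\varepsilon$ is therefore
$$
\log_2\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).
$$
Algorithm 1 is optimal up to an additive constant in the number of uses per control. Rematching, whose $\bar H$ is within one of $M_0N_1/N_0$, is far from this limit.

**Proposition 2.** *In every dimension, simple matching and rematching both have $\Delta\ge c/M_0$ for all sufficiently large $M_0$.*

**Remark 1.** Variable set sizes are essential to the upper bounds. If every set has size $M$, then $MW(j)$ is an integer. When $\rho(X)$ has a density, the fractional part of $M\rho(X)$ becomes uniform as $M\to\infty$. Lemma 1 then gives $\Delta\ge c/M^2$ for all such local rules and large $M$.

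**Remark 2.** Equal weights are essential to the lower bounds. In each cube of Step 1, take a vertex of the transportation polytope with mass one at each treated unit and mass $n_1/n_0$ at each control. This uses fewer than $N$ pairs in total, and its control weights approach the odds uniformly. The proof of Lemma 1 shows that it is efficient. Thus unequal weights, a possibility raised in Remark 1 of Hui and Chan (2026), can remove the obstruction.

## 5 Conclusion

For local rules with equally weighted matches, the attainable efficiency is governed by how well sums of unit fractions approximate the treatment odds. A bounded average number of matches leaves a positive loss unless the propensity score is a rational constant. That loss can nevertheless be made doubly exponentially small, which rematching does not achieve.

These results are asymptotic and concern the effect on the treated with a fixed treated fraction. The cubes in Algorithm 1 grow slowly in order to keep the bias small, so the smallest entries in Table 1 should not be read as finite-sample predictions. We have not studied the choice of cube size in finite samples.

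# Supplementary Material

## S1 Assumptions

**Assumption S1.** The observations are independent and identically distributed. The covariate has a density on $[0,1]^k$ that is bounded above and bounded away from zero.

**Assumption S2.** Given $X$, the treatment is independent of $\{Y(0),Y(1)\}$. The function $e:[0,1]^k\to(0,1)$ is Lipschitz continuous.

**Assumption S3.** For $d=0,1$, the functions $\mu(d,\cdot)$ and $\sigma^2(d,\cdot)$ are Lipschitz continuous, $\sigma^2(d,\cdot)$ is positive, and $E(Y^4\mid D=d,X=x)$ is bounded.

By compactness, $\rho$ and $\sigma^2$ are bounded above and away from zero, and $\rho$ is Lipschitz continuous.

## S2 Proof

The external results (F1)–(F3) used below are stated in Section S3. Induction gives
$$
\prod_{i<j}a_i\le a_j<2^{2^j}\quad(j\ge0),\qquad a_j\ge2^{2^{j-1}}\quad(j\ge1). \tag{S2.1}
$$

### S2.1 Proof of Proposition 1

Let $s<m$ and $u_s>0$. Since $n_0/q_s\le u_s$ and $q_s\ge1$, we have $g_s\le\min(u_s,n_0)$. If $u_s\ge n_0$, then $g_s=n_0$. Otherwise, $u_{s+1}<n_0$. By induction, $0\le u_s\le(m-s+1)n_0$ for all $s\le m$, so $g_m\le n_0$ as well. Hence all blocks are non-empty. Their number is $\sum_sg_s=n_1$, and each layer uses each control at most once. ∎

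### S2.2 Proof of Lemma 1

The function $f=\rho\,\sigma^2(0,\cdot)$ is Lipschitz continuous, so
$$
\Big|\frac1{N_1}\sum_jW(j)f(X_j)-\frac1{N_1}\sum_if(X_i)\Big|\le CU_N=o_p(1).
$$
Since $(1-e)\rho=e$, both $N_1^{-1}\sum_if(X_i)$ and $N_1^{-1}\sum_j\rho(X_j)f(X_j)$ converge in probability to $E\{f(X)\mid D=1\}$. Substitute $W^2=(W-\rho)^2+2\rho W-\rho^2$ in $V_N$, and apply the law of large numbers to the treated term. ∎

We record a consequence. Put $S_N=N_0^{-1}\sum_j\{W(j)-\rho(X_j)\}^2$ and $C_*=pV_{\rm eff}/\{(1-p)\min_x\sigma^2(0,x)\}$. Every local rule with finite loss satisfies
$$
S_N\le C_*\Delta+o_p(1). \tag{S2.2}
$$
In proving lower bounds, we may assume that the loss is finite.

### S2.3 Proof of Theorem 1

Let $L=Nh^k$, which is of order $\log^2N$. Each cube count is binomial with mean of order $L$. By Chernoff's inequality, its relative deviation exceeds $L^{-1/8}$ with probability at most $2\exp(-cL^{3/4})$. Let $\Omega_N$ be the event that no count deviates by more than this. A union bound gives $\mathrm{pr}(\Omega_N)\to1$. On $\Omega_N$, for large $N$,
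$$
cL\le n_0,n_1\le CL,\qquad n_1/n_0=\rho(x)+o(1), \tag{S2.3}
$$
uniformly over cubes and over points $x$ in them. Since $\max\rho<m$, Steps 2–5 are then carried out, and Proposition 1 gives the cap.

Fix a cube. Let $\hat P_0$ and $\hat P_1$ be its empirical covariate distributions in the two groups, and let $\mathcal W$ be the Wasserstein distance of order one. For a block $A$, let $A^+$ consist of $A$ and the next control in the ranking, if there is one.

Draw $A$ uniformly from the $n_1$ blocks. If it is block $\ell$ of layer $s$, draw $\xi$ uniformly from $((\ell-1)/g_s,\ell/g_s]$, and let $j$ be the control of rank $\lceil n_0\xi\rceil$. Then $j\in A^+$. Given the layer, $\xi$ is uniform on $(0,1]$, so $j$ is a uniform control. Given $j$, draw a treated unit $i$ from an optimal coupling of $\hat P_0$ and $\hat P_1$.

The pair $(A,i)$ has uniform marginals, so by Birkhoff's theorem its law is a mixture of one-to-one assignments. The mean distance from $X_i$ to the members of $A$ is at most $\|X_i-X_j\|+\operatorname{diam}(A^+)$. Hence the optimal assignment contributes at most
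$$
n_1\mathcal W(\hat P_0,\hat P_1)+\sum_A\operatorname{diam}(A^+) \tag{S2.4}
$$
to $N_1U_N$.

Within a layer, the sets $A^+$ span parameter intervals of the curve with total length at most one. By (F3) and concavity, their diameters sum to at most $Chg_s^{1-1/k}$. At most $n_1/n_0\le C$ layers have $u_s\ge n_0$. After those layers, $u_{s+1}\le n_0G(u_s/n_0)\le u_s/2$, because $G(r)\le r/2$ for $r<1$. Since $g_s\le u_s$, the sum in (S2.4) is at most $Chn_1^{1-1/k}$ for $k\ge2$, and at most $Ch(1+\log n_1)$ for $k=1$. In both cases it is at most $Chn_1\alpha(n_1)$, with $\alpha$ as in (F2) and $C$ free of $m$.

Now condition on all treatments and cube memberships, which determine $\Omega_N$. Within a cube, the two groups are independent samples from laws $P_0$ and $P_1$ with
$$
\frac{dP_1}{dP_0}=\frac{\rho}{\int\rho\,dP_0}=1+O(h).
$$
Thus $\mathcal W(P_0,P_1)\le Ch^2$. By (F2), rescaled to the cube, the conditional mean of $\mathcal W(\hat P_0,\hat P_1)$ is at most $C\{h\alpha(L)+h^2\}$ on $\Omega_N$. Summing (S2.4) over the cubes gives
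$$
E(U_N1_{\Omega_N})\le C\{h\alpha(L)+h^2\}\le C\delta_N. \qquad∎
$$

### S2.4 Proof of Lemma 2

Part 1 is clear for $m=1$. The map $G$ is continuous except at the points $1/q$. At $1/q$, its value and right limit are zero, and its left limit is $1/\{q(q+1)\}$. All of these lie in $\mathcal E_1$, so part 1 follows by induction.

For part 2, first let $\kappa=1$. Put $r_0=r$ and $r_s=G(r_{s-1})$. If one of $r_0,\ldots,r_{m-1}$ lies in $\mathcal E_1$, then $v_m(r)=0$. Otherwise, there are integers $q_s\ge2$ with $1/q_s<r_{s-1}<1/(q_s-1)$ for $s=1,\ldots,m$. Put
$$
l_0=0,\qquad l_s=l_{s-1}+1/q_s,\qquad \omega_0=1,\qquad\omega_s=q_s(q_s-1).
$$
Then $r_s=r-l_s<1/\omega_s$. It follows that $q_s-1\ge\omega_{s-1}$, and hence $\omega_s\ge a_s$.

We also have $l_s\omega_s\ge a_s-1$. This holds for $s=0$, and inductively
$$
l_s\omega_s=l_{s-1}q_s(q_s-1)+q_s-1\ge(a_{s-1}-1)(a_{s-1}+1)+a_{s-1}=a_s-1 .
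$$
With $l=l_m$ and $u=l_m+1/\omega_m$, we have $v_m(r)=(r-l)(u-r)$. Maximizing a quadratic in $1/r$, as in Kantorovich's inequality, gives
$$
\frac{v_m(r)}{r^2}\le\frac{(u-l)^2}{4lu}=\frac1{4l_m\omega_m(l_m\omega_m+1)}\le\beta_m .
$$
For general $\kappa$, applying $G$ to $r$ a total of $\kappa-1$ times gives some $r'\le\min(r,1)$, and $v_m(r)=v_{m-\kappa+1}(r')$. Part 2 follows.

For part 3, write $r=u/n$ with positive integers $u$ and $n$, and let $q=\lceil n/u\rceil$. Then $G(r)=(uq-n)/(nq)$ and $0\le uq-n<u$. The numerator decreases strictly, so the iteration reaches zero. This is the classical termination argument for the greedy expansion. ∎

### S2.5 Proof of Theorem 2

Work on $\Omega_N$ and fix a cube. All errors below are uniform over cubes.

The weights contributed by a non-empty layer $s$ have empirical mean $y_s=g_s/n_0$. They take only the values $1/\lceil1/y_s\rceil$ and $1/\lfloor1/y_s\rfloor$, so their empirical variance is exactly $v_1(y_s)$. The same formula holds for an empty layer. For $s<m$,
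$$
v_1(y_s)\le\operatorname{dist}(y_s,\mathcal E_1)\le1/n_0 .
$$
By the triangle inequality for standard deviations, the total weights in the cube have mean $n_1/n_0$ and variance $v_1(u_m/n_0)+o(1)$.

Put $x_s=u_s/n_0\in[0,m-s+1]$. Step 3 gives $|x_{s+1}-G(x_s)|\le1/n_0$. By uniform continuity,
$$
v_{m-s+1}(x_s)=v_{m-s}\{G(x_s)\}=v_{m-s}(x_{s+1})+o(1).
$$
Thus $v_1(u_m/n_0)=v_m(n_1/n_0)+o(1)$. By (S2.3), the bound $W(j)\le m$, and the continuity of $v_m$ and $\sigma^2(0,\cdot)$,
$$
\frac1{N_1}\sum_j\{W(j)-\rho(X_j)\}^2\sigma^2(0,X_j)=\frac1{N_1}\sum_jv_m\{\rho(X_j)\}\sigma^2(0,X_j)+o_p(1).
$$
Lemma 1 and the law of large numbers give $V_N\to V^{(m)}$ in probability. By Lemma 2,
$$
V^{(m)}-V_{\rm eff}\le\beta_{m-\kappa+1}E\{\rho(X)\sigma^2(0,X)\mid D=1\}\le\beta_{m-\kappa+1}V_{\rm eff}.
$$

Given the covariates and treatments, $N_1^{1/2}R^t$ is a sum of independent centred terms. Its conditional variance converges to the positive constant $V^{(m)}-V^{\tau(X),t}$. On $\Omega_N$, the fourth moments of its terms sum to $O(1/N)$. Lyapunov's theorem shows that its conditional characteristic function converges in probability to that of the corresponding normal law. The variable $N_1^{1/2}\{\bar\tau^t(X)-\tau^t\}$ is determined by the conditioning variables and has limit $\mathrm N(0,V^{\tau(X),t})$. The joint characteristic function therefore factorizes in the limit, which proves the last assertion. ∎

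### S2.6 Proof of Theorem 3

In $\mathcal P$ we have $\max\rho<1$. Theorems 1 and 2 with $\kappa=1$ give the upper bound.

For the lower bound, let $l=1-1/a_m$ and $r=2l/(1+l)<1$. Take $X$ uniform and $\rho\equiv r$. Let the potential outcomes be centred normal variables, independent of $(X,D)$, with variance one under control and $\eta>0$ under treatment. Then $V_{\rm eff}=\eta+r$.

Consider any rule with cap $m$. By (2.1) and (F1), no weight lies in $(l,1)$ when the cap holds. Hence $\{W(j)-l\}\{W(j)-1\}\ge0$ for every control. Since $\sum_jW(j)=N_1$,
$$
\frac1{N_1}\sum_jW(j)^2\ge1+l-l\frac{N_0}{N_1}=\frac{1+l}2+o_p(1)=r(1+\beta_m)+o_p(1).
$$
Thus $\Delta\ge\beta_mr/(r+\eta)$. Letting $\eta\to0$ completes the proof. ∎

### S2.7 Proof of Theorem 4

The single gap in (F1) would give only a lower bound of order $a_m^{-3}$. To find enough gaps, we count sums of unit fractions just below one. The *deficit* of a tuple $(q_1,\ldots,q_j)$ of positive integers is $z=1-\sum_{i\le j}1/q_i$.

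**Lemma S1.** *Let $\Lambda\ge2$ and $y>0$. At most $ya_j\Lambda^{4j^2}$ tuples of length $j$ have $0<z\le y$ and $q_i\le\Lambda a_{i-1}$ for all $i\le j$.*

*Proof.* Let $\Sigma_j$ be the sum of $1/z$ over all tuples of length $j$ with positive deficit and $q_i\le\Lambda a_{i-1}$ for all $i$. Then $\Sigma_0=1$, and it suffices to show that $\Sigma_j\le a_j\Lambda^{4j^2}$.

Fix such a tuple of length $j-1$, with deficit $z$ and product $\Pi$. By (S2.1), $\Pi\le\Lambda^{j-1}a_{j-1}$. An admissible next entry $q$ satisfies $1/z<q\le Q$, where $Q=\Lambda a_{j-1}$. It contributes $q/(qz-1)$ to $\Sigma_j$.

Let $q_*=\lfloor1/z\rfloor+1\le2/z$. The positive number $q_*z-1$ is an integer multiple of $1/\Pi$, so $q_*$ contributes at most $2\Pi/z$. For $q>q_*$, we have $qz-1\ge(q-q_*)z$, so these entries together contribute at most $Q(1+\log Q)/z$.

By (S2.1), $1+\log Q\le\Lambda+2^{j-1}\le2\Lambda^j$. Therefore
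$$
\Sigma_j\le(2\Lambda^{j-1}+2\Lambda^{j+1})a_{j-1}\Sigma_{j-1}\le\Lambda^{4j}a_{j-1}\Sigma_{j-1}.
$$
Iterating and using (S2.1) gives $\Sigma_j\le a_j\Lambda^{2j(j+1)}\le a_j\Lambda^{4j^2}$. ∎

We now prove the theorem. The upper bound $\Delta_{\rm cap}(m)\le\beta_m$ for $m\ge2$ follows from Theorems 1 and 2.

For the lower bound, fix an integer $K\ge1$ and let $m>K$. Put $t=m-K$ and $y=1/(2a_t)$. Define
$$
\lambda_j=2\quad(0\le j\le t),\qquad\lambda_j=24m(m\lambda_{j-1})^{4m^2}\quad(t<j\le m),
$$
and let $\delta=1/(\lambda_ma_m)$. For fixed $K$, $\log\lambda_m=O(m^{2K}\log m)=o(\log a_m)$. Hence $\delta=a_m^{-1-o(1)}$.

Take $w\in\mathcal E_m\cap(1-y,1)$. Write $w=\sum_{i\le d}1/q_i$ with $q_1\le\cdots\le q_d$ and $d\le m$, and let $\theta_j=\sum_{i>j}1/q_i$. Since $\theta_d=0$, there is a first index $j\ge0$ with $\theta_j<1/(\lambda_ja_j)$.

By (F1), $w-\theta_j\le1-1/a_j$, and so $\theta_j>1/a_j-y$. If $j\le t$, this would give $\theta_j>1/(2a_j)$, a contradiction. Hence $j>t$.

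For $1\le i\le j$, minimality gives $m/q_i\ge\theta_{i-1}\ge1/(\lambda_{i-1}a_{i-1})$. Thus $q_i\le m\lambda_{j-1}a_{i-1}$. The tuple $(q_1,\ldots,q_j)$ has deficit $1-w+\theta_j\in(0,2y]$. By Lemma S1, there are at most $2ya_j(m\lambda_{j-1})^{4m^2}$ possibilities for it.

For a given tuple, the $\delta$-neighbourhoods of all corresponding $w$ lie in one interval of length $3/(\lambda_ja_j)$. Therefore the $\delta$-neighbourhood of $\mathcal E_m\cap(1-y,1)$ has Lebesgue measure at most
$$
\sum_{j=t+1}^m\frac{6y(m\lambda_{j-1})^{4m^2}}{\lambda_j}\le\frac y4 .
$$
The neighbourhoods of the other points of $\mathcal E_m$ cover at most $2\delta\le y/4$ of $(1-y,1)$. So a subset of this interval of measure at least $y/2$ lies at distance more than $\delta$ from $\mathcal E_m$.

For large $m$, we have $y<y_0$. The density of $\rho(X)$ given $D=0$ is also bounded away from zero on $(1-y_0,1)$. By (2.1), (S2.2) and the law of large numbers,
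$$
C_*\Delta_{\rm cap}(m)\ge E\big[\operatorname{dist}\{\rho(X),\mathcal E_m\}^2\mid D=0\big]\ge cy\delta^2 .
$$
Since $a_m\ge a_t^{2^K}$, the right side is at least $a_m^{-2-2^{-K}-o(1)}$. As $K$ is arbitrary, the result follows. ∎

### S2.8 Proof of Theorem 5

Chen et al. (2025) proved that $\mathcal E_d$ has Minkowski dimension $1-2^{-d}$, by a covering whose constant grows with $d$. An additive $O(1)$ error in the budget requires a constant free of $d$. We obtain one by adapting their argument, stopping when the whole remaining sum is small.

**Lemma S2.** *For $d\ge0$ and $0<\delta\le8^{-2^d}$, the set $\{r:\operatorname{dist}(r,\mathcal E_d)\le\delta\}$ has Lebesgue measure at most $48\,\delta^{2^{-d}}$.*

*Proof.* Let $A=\delta^{-2^{-d}}/8\ge1$, and define $T_j=A\,4^jj!\prod_{i<j}T_i$ for $j\ge0$. Then $T_0=A$ and $T_j=4jT_{j-1}^2$. By Jensen's inequality,
$$
2^{-d}\log T_d\le\log A+\sum_{j\ge1}2^{-j}\log(4j)\le\log(8A).
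$$
Hence $\delta\le1/T_j$ for all $j\le d$.

For $w\in\mathcal E_d$, define the increasing denominators $q_i$ and the tails $\theta_j$ as in Section S2.7. Let $j$ be the first index with $\theta_j\le1/T_j$. For $1\le i\le j$,
$$
\frac{j-i+1}{q_i}\ge\theta_{i-1}-\theta_j\ge\frac1{2T_{i-1}} .
$$
There are therefore at most $2^jj!\prod_{i<j}T_i=T_j/(2^jA)$ choices of $(q_1,\ldots,q_j)$. For each choice, the corresponding $\delta$-neighbourhoods lie in an interval of length $3/T_j$. The total measure is at most $\sum_{j\ge0}3/(2^jA)=6/A$. ∎

We now prove the theorem. Consider a local rule with budget $b$. Let $F_N(d)$ be the fraction of controls with $H(j)\le d$, and let
$$
\pi_d(\delta)=\mathrm{pr}\big[\operatorname{dist}\{\rho(X),\mathcal E_d\}\le\delta\mid D=0\big].
$$
By (2.1), a control with $H(j)\le d$ either has odds within $\delta$ of $\mathcal E_d$ or has $|W(j)-\rho(X_j)|>\delta$. Hence (S2.2) gives, for fixed $d$ and $\delta$,
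$$
F_N(d)\le\pi_d(\delta)+C_*\Delta/\delta^2+o_p(1). \tag{S2.5}
$$

*Part 1.* If $e$ is a rational constant, apply Theorem 2 and part 3 of Lemma 2.

Otherwise, we claim that $\zeta=\mathrm{pr}\{\rho(X)\notin\mathbb Q\mid D=0\}>0$. The gradient of a Lipschitz function vanishes almost everywhere on each level set. If $\rho$ were rational almost everywhere, its gradient would therefore vanish almost everywhere, and $\rho$ would be a rational constant. This proves the claim.

Choose an integer $d\ge2b/\zeta$. By Markov's inequality, $F_N(d)\ge1-\zeta/2$ with probability tending to one. Since $\mathcal E_d$ is a closed set of rationals, there is a $\delta>0$ with $\pi_d(\delta)\le1-3\zeta/4$. Then (S2.5) gives $\Delta\ge\zeta\delta^2/(4C_*)$. This bound does not depend on the rule.

*Part 2.* For the upper bound, use Algorithm 1 with $m=\lfloor b\rfloor>\max\rho$. By Theorem 2 and (S2.1),
$$
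\Delta\le\beta_{m-\kappa+1}\le a_{m-\kappa+1}^{-2}\le2^{-2^{m-\kappa+1}}\le2^{-2^{b-\kappa}} .
$$

For the lower bound, put $\gamma=1-1/\nu$. The density of $\rho(X)$ given $D=0$ also lies in $L^\nu$. Hölder's inequality and Lemma S2 give
$$
\pi_d(\delta)\le C_1\delta^{\gamma2^{-d}}
$$
for all $d\ge0$ and $\delta>0$. Here we take $C_1\ge8$, which makes the inequality trivial when $\delta>8^{-2^d}$.

Let $C_2=C_1+C_*$ and $d_0=\lceil b\rceil$, and define $\delta<1$ by $\delta^\gamma=(3C_2)^{-2^{d_0}}$. Suppose that $\Delta\le\delta^3$. For $0\le d\le d_0$, (S2.5) then gives
$$
F_N(d)\le C_2\delta^{\gamma2^{-d}}+o_p(1)\le3^{-2^{d_0-d}}+o_p(1).
$$
Since $\sum_{i\ge0}3^{-2^i}<1/2$,
$$
\bar H\ge\sum_{d=0}^{d_0}\{1-F_N(d)\}\ge d_0+\tfrac12-o_p(1),
$$
which contradicts the budget. Hence $\Delta>\delta^3\ge\exp(-C2^b)$, with $C=6\gamma^{-1}\log(3C_2)$. ∎

### S2.9 Proof of Proposition 2

Both rules are local. Indeed, with probability tending to one, every cube of any fixed grid contains at least $M_0$ units of each group. All matching distances are then at most the diameter of a cube.

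We first show that every $Z\sim\mathrm{Bin}(n,P)$ satisfies
$$
E|Z-\theta|\ge\theta^{1/2}/10\qquad(1\le\theta\le n/4). \tag{S2.6}
$$
If $|nP-\theta|\ge\theta/2$, this follows from Jensen's inequality. Otherwise, $P\le3/8$ and $v=\mathrm{var}(Z)\ge5\theta/16$. The fourth central moment is at most $3v^2+v\le7v^2$, so Hölder's inequality gives $E|Z-nP|\ge(v/7)^{1/2}$. Since $E|Z-nP|\le2E|Z-\theta|$, (S2.6) follows.

Let $K_{M_0}(j)$ be the number of uses of control $j$ under simple matching. Given all treatments and all control covariates, it is binomial with $N_1$ trials. Adding $M(i)-M_0$ controls to the set of unit $i$ changes that unit's weights by $2\{M(i)-M_0\}/M(i)$ in total. Each control is added at most once. Hence both rules satisfy
$$
\sum_j|W(j)-K_{M_0}(j)/M_0|\le2N_0/M_0 .
$$

Put $A_N=N^{-1}\sum_j|W(j)-\rho(X_j)|$, and suppose $M_0\min\rho\ge1$. Applying (S2.6) conditionally, with $\theta=M_0\rho(X_j)$, gives
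$$
\liminf_{N\to\infty}E(A_N)\ge(1-p)\Big\{\frac1{10}\Big(\frac{\min\rho}{M_0}\Big)^{1/2}-\frac2{M_0}\Big\}.
$$
On the other hand, $A_N\le S_N^{1/2}$ and $A_N\le1+\max\rho$. By (S2.2), $\limsup E(A_N)\le(C_*\Delta)^{1/2}$. Comparing the two bounds proves the proposition for large $M_0$. ∎

## S3 Results from earlier works

**(F1)** If a sum of at most $m$ unit fractions, with repetition allowed, is less than one, then it is at most $1-1/a_m$. This is due to Curtiss (1922); Soundararajan (2005) gives a short proof.

**(F2)** Let $\hat P$ be the empirical distribution of $n$ independent draws from any law $P$ on $[0,1]^k$. Then $E\,\mathcal W(\hat P,P)\le C_k\alpha(n)$. Here $\alpha(n)=n^{-1/2}$ for $k=1$, $\alpha(n)=\{(1+\log n)/n\}^{1/2}$ for $k=2$, and $\alpha(n)=n^{-1/k}$ for $k\ge3$. See Theorem 3 of Bobkov and Ledoux (2021) and the discussion following it. The planar rate goes back to Ajtai et al. (1984).

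**(F3)** The Hilbert curve is a surjection $\Gamma:[0,1]\to[0,1]^k$ with $\|\Gamma(x)-\Gamma(x')\|\le C_k|x-x'|^{1/k}$; see Sagan (1994). The inequality holds because consecutive parameter intervals of length $2^{-kn}$ are mapped onto adjacent dyadic cubes of side $2^{-n}$.

## References

Abadie, A. and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and G. W. Imbens (2011). Bias-corrected matching estimators for average treatment effects. *Journal of Business & Economic Statistics* 29, 1–11.

Ajtai, M., J. Komlós, and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4, 259–264.

Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Bobkov, S. G. and M. Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability* 31, 2567–2584. Numbering follows arXiv:1909.06193.

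Chen, H., L. Jiang, and Y. Wu (2025). Representations of rational numbers and Minkowski dimension. arXiv:2510.17112.

Chen, S. and F. Han (2026). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, revised version.

Curtiss, D. R. (1922). On Kellogg's Diophantine problem. *American Mathematical Monthly* 29, 380–387.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Hansen, B. B. (2004). Full matching in an observational study of coaching for the SAT. *Journal of the American Statistical Association* 99, 609–618.

Hui, L. L. and K. W. Chan (2026). Rematching estimators for average treatment effects. arXiv:2610.30560.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21(62), 1–54.

Lin, Z., P. Ding, and F. Han (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91, 2187–2217.

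Ming, K. and P. R. Rosenbaum (2000). Substantial gains in bias reduction from matching with a variable number of controls. *Biometrics* 56, 118–124.

Pimentel, S. D., F. Yoon, and L. Keele (2015). Variable-ratio matching with fine balance in a study of the Peer Health Exchange. *Statistics in Medicine* 34, 4070–4082.

Rosenbaum, P. R. (1991). A characterization of optimal designs for observational studies. *Journal of the Royal Statistical Society, Series B* 53, 597–610.

Sagan, H. (1994). *Space-Filling Curves*. Springer.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109, 551–558.

Soundararajan, K. (2005). Approximating 1 from below using $n$ Egyptian fractions. arXiv:math/0502247.

Sylvester, J. J. (1880). On a point in the theory of vulgar fractions. *American Journal of Mathematics* 3, 332–335.

Wang, Y. and J. R. Zubizarreta (2019). Large sample properties of matching for balance. arXiv:1905.11386.
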